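\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ra}{R^{\mathrm{act}}_n}
\newcommand{\Rp}{R^{\mathrm{pas}}_n}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimax Rates for Active Learning\\ in the Presence of Feature Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax error of learning a threshold when each query is displaced by unobserved noise before it is labeled. Ramdas, P\'oczos, Singh and Wasserman (2014) solved this problem for uniform noise and regression functions that are antisymmetric about the threshold, and left the case without antisymmetry open. We settle it. For Tsybakov exponent $k>1$ and uniform noise on $[-\sigma,\sigma]$, the error after $n$ active queries is of order $\sigma+n^{-1/(2k-2)}$. For $k=1$, the floor $\sigma$ is present exactly when the ratio of the two Tsybakov constants is at least $3$. We then allow arbitrary noise. For $k>1$ and a ratio above $3^{|k-2|}$, one convex program gives the active minimax rate for \emph{every} noise law, within constants that do not depend on the law. The limiting error is governed by the first real zero of the characteristic function. We obtain explicit rates for Gaussian and ordinary smooth noise, both for thresholds and for smooth decision boundaries in any dimension. Finally, we show that the benefit of active learning depends on the phase of the characteristic function: noise laws with the same Fourier modulus and the same passive rate can have a continuum of different active rates.
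\end{abstract}

\section{Introduction}
Active learning saves labels by letting the learner choose where to ask. Its basic example is locating a threshold on the line. Under Tsybakov's margin condition with exponent $k>1$, adaptive queries reduce the error from $n^{-1/(2k-1)}$ to $n^{-1/(2k-2)}$, and there is a similar gain for smooth decision boundaries \cite{castro}. These guarantees assume that the label belongs to the point that was requested. This often fails: an absorbed dose differs from the prescribed one, an actuator misses its set point, or a query is corrupted on its way to the oracle. Such displacements are called Berkson errors \cite{berkson}.

The learner then faces two kinds of noise. Label noise enters after the regression function is evaluated, and averaging removes it. Feature noise enters the argument of the function. Averaging now returns a blurred function, which may cross zero in the wrong place. We ask how accurately the true crossing can still be found.

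\subsection{Related Works}
Threshold search with noisy labels goes back to \cite{bz}. Minimax rates for active learning with exact features are developed in \cite{castro,hanneke,locatelli}, and \cite{rs} gives an epoch-based search that shrinks an interval geometrically.

The closest work is by Ramdas, P\'oczos, Singh and Wasserman \cite{rpsw}, who introduced Berkson errors to active learning. They consider uniform noise on $[-\sigma,\sigma]$ and assume that the regression function is antisymmetric within distance $\sigma$ of the threshold. Once $\sigma$ exceeds the noiseless error, they obtain the rates $\sigma^{2-k}n^{-1/2}$ for active learning and $\sigma^{3/2-k}n^{-1/2}$ for passive learning. Antisymmetry guarantees that blurring does not move the crossing. It also makes the function class shrink as $\sigma$ grows, so that noise appears to help when $k>2$. They leave its removal as an open problem. We know of no later solution, and of no active minimax rates for other noise laws.

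The passive literature is larger. It includes deconvolution kernels \cite{sc}, the distinction between ordinary smooth and supersmooth errors \cite{fan}, Berkson regression \cite{dhq}, indirect change-point estimation \cite{gtz}, and classification with errors in variables \cite{lm}. The difficulty caused by the Fourier zeros of uniform blur is also well known \cite{jr}. These works do not allow adaptive queries.

We borrow three further ideas. These are describing a rate by a modulus of continuity \cite{donoho}, separating convex hypotheses by a linear statistic \cite{gjn}, and sampling in proportion to the absolute weights of a linear estimator \cite{elfving}. Our function class is not convex and the threshold is not a linear functional, so these results do not apply directly.

\subsection{Contributions}
We remove both restrictions of \cite{rpsw}, the antisymmetry and the uniform law. The main technical step is to relax each comparison in a threshold search to a convex testing problem. We then show that a hard instance of the relaxation yields two valid regression functions, at the price of a constant change of scale. Our results are the following.
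\begin{itemize}
\item For uniform noise without antisymmetry, we find the active and passive minimax rates for every $k\ge1$, including a sharp transition at $k=1$ (Theorem~\ref{thm:unif}).
\item For $k>1$ and sufficiently separated Tsybakov constants, we characterize the active rate and the error floor for every noise law (Theorem~\ref{thm:gen} and Corollary~\ref{cor:floor}).
\item We compute the rates for Gaussian and ordinary smooth noise (Theorem~\ref{thm:explicit}), and show that the Fourier modulus of the noise does not determine the active rate (Theorem~\ref{thm:phase}).
\item We extend the explicit active rates to smooth boundaries in $\R^d$ (Theorem~\ref{thm:bdry}).
\end{itemize}
Upper and lower bounds match up to constants, with no logarithmic gaps.

\section{Preliminaries and System Model}

\subsection{Noisy queries}
In round $i$ the learner chooses $W_i\in\R$. The oracle receives $X_i=W_i+Z_i$ and, using fresh randomness, returns $Y_i\in\{-1,1\}$ with mean $g(X_i)$. The learner sees only $Y_i$. The mean label at a query $w$ is therefore
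\begin{equation}
Tg(w):=\E\, g(w+Z).
\end{equation}

\subsection{Learners and risk}
An \emph{active} learner may choose $W_i$ using the earlier labels. A \emph{passive} learner chooses all its queries before seeing any label. Both may randomize. After $n$ labels the learner outputs an estimate $\hat t$ of the threshold $t$ of $g$. We write $\Ra$ and $\Rp$ for the minimax values of $\E|\hat t-t|$ over the class defined next.

\subsection{Main assumptions}
Fix $k\ge1$ and $0<c<C<1$, and put
\[
\alpha=k-1,\qquad \rho(x)=\min\{|x|,1\}^{\alpha},\qquad \tau(x)=\sgn(x)\rho(x),
\]
where $\rho\equiv1$ if $\alpha=0$.

\begin{assumption}[\textbf{Tsybakov margin}]\label{as:tsy}
For some $t\in[-1,1]$, the function $g$ lies in
\[
\cG(t)=\{x\mapsto a(x)\tau(x-t):\ a:\R\to[c,C]\ \text{Borel}\}.
\]
\end{assumption}
This is the two-sided condition $c|x-t|^{k-1}\le|g(x)|\le C|x-t|^{k-1}$ of \cite{rpsw}, truncated far from the threshold. We omit $c=C$ because $g$ is then antisymmetric.

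\begin{assumption}[\textbf{Noise model}]\label{as:noise}
Each $Z_i$ is independent of $W_i$ and of the past, and has a known law $\mu$.
\end{assumption}
We require no density, symmetry or moments. Both assumptions are in force throughout.

We write $\hat f(\xi)=\int e^{i\xi\cdot x}f(x)\,dx$, so $\hat\mu$ is the characteristic function. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $k,c,C$. In Sections~\ref{sec:explicit} and~\ref{sec:bdry} they may also depend on the shape of the noise and on the boundary class. They never depend on $n$ or on the noise scale $\sigma$. For $r\in(0,1]$ let $\rho_r=\max\{\rho,r^\alpha\}$. Clipping $|x|$ to $[r,1]$ is $1$-Lipschitz, so
\begin{equation}\label{eq:shift}
\rho_r(x+u)\le(1+|u|/r)^\alpha\rho_r(x).
\end{equation}

\section{Noisy-Search: Minimax Analysis}
The analysis in this section does not use the antisymmetry assumption of \cite{rpsw}, namely
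\begin{equation}\label{eq:anti}
g(t+u)=-g(t-u)\quad\text{for all }|u|\le\sigma .
\end{equation}

All our upper bounds use Algorithm~\ref{alg}, which follows the epoch scheme of \cite{rs}. Consider an interval $[s-4r,s+4r]\subset[-1,1]$. Call $g$ \emph{left} if $t\in[s-4r,s-2r]$ and \emph{right} if $t\in[s+2r,s+4r]$. A \emph{test at scale $r$} takes $s$ as input, uses fresh labels, and names the correct side with probability at least $3/4$ whenever $g$ is left or right. Its \emph{cost} is its number of labels.

\begin{algorithm}[t]
\caption{\texttt{Noisy-Search}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\delta$, center $s$ and scale $r_0$ (by default $s=0$ and $r_0=1/4$).
\STATE Put $r_j=(3/4)^jr_0$ and $J=\max\{j\ge0:r_j\ge\delta\}$. If $r_0<\delta$, return $s$.
\FOR{$j=0,\dots,J$}
\STATE Run the test at $(s,r_j)$ $m_j$ times, where $m_j$ is the least odd integer $\ge8k(J-j+1)$.
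\STATE If the majority says left, set $s\leftarrow s-r_j$. Otherwise set $s\leftarrow s+r_j$.
\ENDFOR
\STATE Return $\hat t=s$.
\end{algorithmic}
\end{algorithm}

Our tests are linear. For a weight $\lambda\in L^1$ put
\begin{equation}\label{eq:lin}
\Lambda(g)=\int\lambda(w)\,Tg(s+w)\,dw=\int(\lambda*\mu)(x)\,g(s+x)\,dx .
\end{equation}
We say that $\lambda$ has \emph{gap} $\Gamma$ if an interval of length $\Gamma$ separates the values of $\Lambda$ on left functions from its values on right functions.

An active learner draws $U$ with density $|\lambda|/\|\lambda\|_1$, queries $s+U$, and records $\|\lambda\|_1\sgn(\lambda(U))Y$. A passive learner draws $W$ from the standard Cauchy density $p$ and records $\lambda(W-s)Y/p(W)$. If $s+\operatorname{supp}\lambda\subset[-1,1]$, the uniform density on $[-1,1]$ can replace $p$. Both statistics have mean $\Lambda(g)$. Averaging and Chebyshev's inequality give tests of cost
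\begin{equation}\label{eq:cost}
N^{\rm act}\lesssim1+\frac{\|\lambda\|_1^2}{\Gamma^2},\qquad
N^{\rm pas}\lesssim1+\frac1{\Gamma^2}\int\lambda(w)^2(1+w^2)\,dw .
\end{equation}
In the passive case each test reads a new block of a sample drawn in advance. Lemma~\ref{lem:search} in the appendix shows that, when costs decay polynomially in $r$, the total cost is of the order of the cost bound at the finest scale.

For lower bounds, call $h$ a \emph{$\delta$-difference} if $h=g_0-g_1$ with $g_0\in\cG(-\delta)$ and $g_1\in\cG(\delta)$. With $\kappa=(1-C^2)/2$ and $\delta\le1/2$, Lemma~\ref{lem:two} shows that every $\delta$-difference satisfies
\begin{equation}\label{eq:two}
n\sup_w|Th(w)|^2\le\kappa\ \Longrightarrow\ \Ra\ge\delta/2,\qquad
n\|Th\|_2^2\le\kappa\ \Longrightarrow\ \Rp\ge\delta/2 .
\end{equation}

\subsection{Uniform noise}
We begin with the problem posed in \cite{rpsw}.

\begin{theorem}[\textbf{Uniform noise without antisymmetry}]\label{thm:unif}
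Let $\mu$ be uniform on $[-\sigma,\sigma]$, where $0<\sigma\le1/2$.
\begin{enumerate}
\item[(a)] If $k>1$, then $\Ra\asymp\sigma+n^{-1/(2k-2)}$ and $\Rp\asymp\sigma+n^{-1/(2k-1)}$.
\item[(b)] If $k=1$ and $C\ge3c$, then $\Ra\asymp\sigma$ and $\Rp\asymp\sigma+1/n$.
\item[(c)] If $k=1$ and $C<3c$, then $\Ra\asymp\sigma/\sqrt n$ and $\Rp\asymp(\sigma^2/n)^{1/3}+1/n$.
\end{enumerate}
The active statements in (b) and (c) are for $\sigma\ge\exp(-n^{1/3})$.
\end{theorem}

The last restriction excludes only superpolynomially small noise. The algorithms below query only inside $[-1,1]$, the interval known to contain $t$, and the lower bounds allow arbitrary queries. The theorem therefore also holds under the convention of \cite{rpsw} that thresholds and queries stay at distance $\sigma$ from the ends of a bounded domain.

\begin{remark}
The floor in (a) can occur for smooth increasing functions. Take $k=2$, ignore the truncation in $\rho$, and let
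\[
g_\pm(x)=\tfrac{c+C}2\big(x\pm\epsilon\cos(\pi x/\sigma)\big),\qquad \epsilon=\tfrac{\sigma(C-c)}{\pi(C+c)} .
\]
Both functions have slopes in $[c,C]$, and their zeros are at least $\epsilon$ apart. Uniform noise erases the cosine, so their labels have the same law. Assumption \eqref{eq:anti} excludes such pairs.
\end{remark}

\begin{proof}
\emph{Coarse tests.} Let $\lambda$ be the uniform density on $[-r/2,r/2]$. Suppose that $r\ge\sigma$, that $g$ is left, and that $|w-s|\le r/2$. Then $w+Z-t\ge r/2$, so $Tg(w)\ge c(r/2)^\alpha$. Right functions are symmetric. By \eqref{eq:cost}, the active cost is $\lesssim r^{-2\alpha}$ and the passive cost is $\lesssim r^{-2\alpha-1}$. Lemma~\ref{lem:search} gives both upper bounds in (a) and the passive one in (b).

In case (c) the same test works for all $r\ge\sigma/3$. For left $g$ we have $w-t\ge\sigma/2$. At least three quarters of $[w-\sigma,w+\sigma]$ then lies to the right of $t$, so $Tg(w)\ge(3c-C)/4$.

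\emph{Fine tests in case (c).} Let $r<\sigma/3$, and assume $s\le0$ by reflection. Almost everywhere,
\[
(Tg)'(v)=\frac{g(v+\sigma)-g(v-\sigma)}{2\sigma}.
\]
Let $|v-s-\sigma|<2r$. If $g$ is right, then $v-\sigma<t<v+\sigma$, so $(Tg)'(v)\ge c/\sigma$. If $g$ is left, then $t<v-\sigma$, so $(Tg)'(v)\le(C-c)/(2\sigma)$. Take
\[
\lambda=\frac{\mathbf 1_{(\sigma,\sigma+2r)}-\mathbf 1_{(\sigma-2r,\sigma)}}{2r}.
\]
Then $\Lambda(g)$ is $2r$ times an average of these derivatives, so the gap is $r(3c-C)/\sigma$. The active cost is $\lesssim\sigma^2/r^2$ and the passive cost is $\lesssim\sigma^2/r^3$. Thus the passive cost is $\lesssim r^{-1}+\sigma^2r^{-3}$ at every scale. Lemma~\ref{lem:search}, with $\delta$ a large multiple of $1/n+(\sigma^2/n)^{1/3}$, gives the passive upper bound in (c).

\emph{Active upper bounds for $k=1$.} We may assume that $n$ exceeds a constant, since otherwise $\sigma\gtrsim1$. There are $O(\log(1/\sigma))=O(n^{1/3})$ coarse epochs, and their tests have constant cost. Divide $n/2$ labels equally among them. By Hoeffding's inequality, the probability that some majority discards $t$ is at most
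\[
O(n^{1/3})\exp(-\Omega(n^{2/3}))\lesssim\sigma/\sqrt n .
\]
Otherwise we hold an interval of length $O(\sigma)$ that contains $t$. This proves (b). For (c), continue from this interval with the fine tests, and apply Lemma~\ref{lem:search} with $\delta$ a large multiple of $\sigma/\sqrt n$.

\emph{Lower bounds in (a).} Take $\psi,\eta,\delta_0$ from Lemma~\ref{lem:osc}. For $\delta\le\delta_0$, the function $\psi_\delta(x)=\delta^\alpha\psi(x/\delta)$ is a $\delta$-difference. Since $T$ is an average of translations, $\sup|T\psi_\delta|\lesssim\delta^\alpha$ and $\|T\psi_\delta\|_2^2\lesssim\delta^{2\alpha+1}$. Now \eqref{eq:two} gives the terms that depend on $n$.

For the floor, put $\delta=\sigma/M$ with $M\ge1$ and
\[
h(x)=\sum_{j\in\mathbb Z}\psi_\delta(x-2\sigma j).
\]
This function has period $2\sigma$, and its integral over a period is $\int\psi_\delta=0$. Hence $Th\equiv0$. Choose $B$ with $|\psi(u)|\le B(1+|u|)^{-2}$. For $|x|\le\sigma$, the terms with $j\ne0$ have total absolute value at most $3BM^{-2}\delta^\alpha$. By periodicity, all the terms have total absolute value at most $4B\delta^\alpha$ at every $x$. For $|x|>\sigma$ we have $\rho_\delta(x)\ge M^\alpha\delta^\alpha$. So $|h-\psi_\delta|\le\eta\rho_\delta$ everywhere when $M$ is a large constant. Lemma~\ref{lem:osc} makes $h$ a $\delta$-difference, and both risks are at least $\sigma/(2M)$.

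\emph{Lower bounds for $k=1$.} Up to null sets, which do not affect $Th$ here, $h$ is a $\delta$-difference if $h\in[2c,2C]$ on $(-\delta,\delta)$ and $|h|\le C-c$ elsewhere. The choice $h=2c\mathbf 1_{(-\delta,\delta)}$ has $\sup|Th|\le2c\delta/\sigma$ and $\|Th\|_2^2\le8c^2\delta$. It gives $\Ra\gtrsim\sigma/\sqrt n$ and $\Rp\gtrsim1/n$.

If $C\ge3c$, then $h=2c\sgn(\cos(\pi x/\sigma))$ is a $(\sigma/2)$-difference with $Th\equiv0$. This completes (b).

Finally, let $Q=1+2c/(C-c)$ and
\[
h=2c\,\mathbf 1_{\{|x|<\delta\}}-(C-c)\,\mathbf 1_{\{\delta<|x|<Q\delta\}}.
\]
Then $\int h=0$, so $H(x)=\int_{-\infty}^xh$ is supported in $[-Q\delta,Q\delta]$ and satisfies $|H|\lesssim\delta$. Since $Th(w)=(H(w+\sigma)-H(w-\sigma))/(2\sigma)$, we get $\|Th\|_2^2\lesssim\delta^3/\sigma^2$. Thus $\Rp\gtrsim(\sigma^2/n)^{1/3}$.
\end{proof}

\subsection{Arbitrary noise}
From now on $k>1$. For $r\in(0,1]$ and $A\ge1$ define the convex set
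\[
\cH_r(A)=\{h\in L^\infty(\R):\ h\ge1\text{ a.e.\ on }[-r,r],\quad |h|\le Ar^{-\alpha}\rho_r\text{ a.e.}\}.
\]
By Fubini's theorem, $T$ is well defined on $L^\infty$. The \emph{visibility} of scale $r$ and the \emph{critical scale} are
\begin{equation}\label{eq:vis}
v(r)=\inf_{h\in\cH_r(2)}\|Th\|_\infty,\qquad
\delta_n=\inf\{r\in(0,1]:\ \sqrt n\,r^\alpha v(r)\ge1\},
\end{equation}
with $\inf\emptyset=1$. Thus $v(r)$ measures how much of a perturbation of width $r$ must survive the blur, when the perturbation may be extended outside $[-r,r]$ to hide it. The sets $\cH_r(2)$ shrink as $r$ grows and contain $h\equiv1$. So $v$ is nondecreasing, $v\le1$, and $\delta_n\ge n^{-1/(2\alpha)}$.

\begin{theorem}[\textbf{Active minimax rate for every noise law}]\label{thm:gen}
Let $k>1$ and let $\mu$ be any probability law on $\R$. Then $\Ra\lesssim\delta_n$. If $C>3^{|k-2|}c$, then
\[
\Ra\asymp\delta_n .
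\]
The constants depend only on $k,c,C$, and not on $\mu$.
\end{theorem}

\begin{remark}
The condition on $C/c$ lets two regression functions with nearby thresholds differ by a constant (Lemma~\ref{lem:flat}). It is automatic for $k=2$. At $k=1$ its critical value is $3$, the transition point of Theorem~\ref{thm:unif}. Only this theorem and its corollary use the condition.
\end{remark}

\begin{proof}
By Lemma~\ref{lem:smooth}, every $h\in\cH_r(A)$ has a continuous companion $\tilde h$ such that, for all $M\ge1$ and $\delta=r/M$,
\begin{equation}\label{eq:flatten}
\sup|T\tilde h|\le\|Th\|_\infty,\qquad
|\tilde h-1|\le(2^\alpha A+1)M^{-\min\{\alpha,1\}}\,\delta^{-\alpha}\rho_\delta .
\end{equation}
We use this fact for both bounds.

\emph{Upper bound.} Put $A=5^\alpha C/c$. If $g$ is left, then $g(s+x)\ge cr^\alpha$ for $|x|\le r$. By \eqref{eq:shift}, $|g(s+x)|\le5^\alpha C\rho_r(x)$ for all $x$. Hence $g(s+\cdot)/(cr^\alpha)\in\cH_r(A)$. If $g$ is right, the same holds for $-g$.

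Fix $M$ so that $(2^\alpha A+1)M^{-\min\{\alpha,1\}}\le1/3$. For $h\in\cH_r(A)$, \eqref{eq:flatten} shows that $\frac32\tilde h\in\cH_{r/M}(2)$. Therefore $\|Th\|_\infty\ge\frac23v(r/M)$.

The set $\cH_r(A)$ is convex and weak$^*$ compact. The bilinear form $\int\lambda\,Th=\int(\lambda*\mu)h$ is weak$^*$ continuous in $h$ and norm continuous in $\lambda\in L^1$. Sion's theorem \cite{sion} allows the exchange of infimum and supremum for a separately continuous bilinear form on two convex sets, one of which is compact. It gives
\[
\sup_{\|\lambda\|_1\le1}\ \inf_{h\in\cH_r(A)}\int\lambda\,Th
=\inf_{h\in\cH_r(A)}\|Th\|_\infty\ge\tfrac23v(r/M).
\]
If $v(r/M)>0$, some $\lambda$ with $\|\lambda\|_1\le1$ has inner infimum at least $\frac12v(r/M)$. This weight has gap $cr^\alpha v(r/M)$, and so
\[
N^{\rm act}(r)\lesssim r^{-2\alpha}v(r/M)^{-2}.
\]

Let $\delta=BM\delta_n$ with $B\ge2$. If $\delta>1/4$, the bound $\Ra\le1$ suffices. Otherwise, for $r\in[\delta,1/4]$, monotonicity and \eqref{eq:vis} give $v(r/M)\ge v(2\delta_n)\ge n^{-1/2}(2\delta_n)^{-\alpha}$. Hence
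\[
N^{\rm act}(r)\lesssim nB^{-2\alpha}(\delta/r)^{2\alpha}.
\]
By Lemma~\ref{lem:search}, for a large constant $B$ the search uses at most $n$ labels and has risk $\lesssim\delta_n$.

\emph{Lower bound.} Put $r=\delta_n/2$. By \eqref{eq:vis}, some $h\in\cH_r(2)$ has $\|Th\|_\infty<n^{-1/2}r^{-\alpha}$. Take $c_*,\eta,\delta_0$ from Lemma~\ref{lem:flat}. Put $\delta=r/M$ and $h_*=c_*\delta^\alpha\tilde h$. When $M$ is a large constant, we have $\delta\le\delta_0$, and \eqref{eq:flatten} gives $|h_*-c_*\delta^\alpha|\le\eta\rho_\delta$. So $h_*$ is a $\delta$-difference. Moreover,
\[
n\sup|Th_*|^2\le c_*^2M^{-2\alpha}\le\kappa
\]
after increasing $M$ if necessary. By \eqref{eq:two}, $\Ra\ge\delta_n/(4M)$.
\end{proof}

\section{Rates from the Noise Spectrum}\label{sec:explicit}
We now express the risk through the characteristic function. Fix a Schwartz probability density $K$ whose Fourier transform is supported in the unit ball. The normalized square of a real band-limited Schwartz function will do. In dimension $d$ put $K_b(x)=b^{-d}K(x/b)$. By Lemma~\ref{lem:kernel}, there is a constant $M_0\ge1$ such that
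\begin{equation}\label{eq:kernel}
\lambda*\mu=K_{r/M_0}\quad\Longrightarrow\quad\lambda\text{ has gap }cr^\alpha\text{ at scale }r .
\end{equation}

\begin{corollary}\label{cor:floor}
Let $k>1$ and $C>3^{|k-2|}c$. Let $\xi_0$ be the smallest positive zero of $\hat\mu$, with $\xi_0=\infty$ if there is none. Then, uniformly in $\mu$,
\[
\lim_{n\to\infty}\Ra\asymp\min\{1,1/\xi_0\}.
\]
In particular, the minimax risk tends to zero if and only if $\hat\mu$ has no real zero.
\end{corollary}

\begin{proof}
The limit exists because $\Ra$ is nonincreasing. If $\xi_0<\infty$ and $r\le\min\{1,1/\xi_0\}$, then $h(x)=2\cos(\xi_0x)$ lies in $\cH_r(2)$ and $Th=0$. So $\delta_n\ge\min\{1,1/\xi_0\}$, and Theorem~\ref{thm:gen} gives the lower bound.

Wiener's lemma \cite[Ch.~VIII]{katz} says that if $f\in L^1$ and $\hat f$ has no zero on a compact set $S$, then some $u\in L^1$ satisfies $\hat u\hat f=1$ on $S$. Let $r>M_0/\xi_0$ and let $G$ be a Gaussian density. Apply the lemma with $f=\mu*G$ and $S=[-M_0/r,M_0/r]$. The real part of $K_{r/M_0}*u*G$ satisfies \eqref{eq:kernel}. For any $\delta>M_0/\xi_0$, Algorithm~\ref{alg} therefore reaches risk $\lesssim\delta$ with finitely many labels.
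\end{proof}

\subsection{Standard noise families}
Let $Z=\sigma Z_0$ with $0<\sigma\le1/2$, and let $\varphi$ be the characteristic function of $Z_0$. In dimension $d$, we call the noise \emph{ordinary smooth of order $\beta>0$} if
\[
|\varphi(\xi)|\gtrsim(1+|\xi|)^{-\beta},\qquad
|\partial^j\varphi(\xi)|\lesssim(1+|\xi|)^{-\beta-|j|}\quad\text{for }|j|\le d .
\]
Examples are the Laplace and gamma laws on $\R$, and $\varphi=(1+|\xi|^2)^{-\beta/2}$ in any dimension. For $q>0$ define
\begin{equation}\label{eq:rates}
\varepsilon_n(q)=
\begin{cases}
\max\{n^{-1/q},\ (\sigma^{2\beta}/n)^{1/(q+2\beta)}\}, & Z_0\text{ ordinary smooth},\\[1mm]
\max\{n^{-1/q},\ \sigma/\sqrt{\log(e+n\sigma^q)}\}, & Z_0\text{ standard Gaussian},\\[1mm]
\max\{n^{-1/q},\ \sigma\}, & Z_0\text{ uniform on }[-1,1]^d .
\end{cases}
\end{equation}

\begin{theorem}[\textbf{Explicit rates for thresholds}]\label{thm:explicit}
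Let $k>1$ and $c<C$. For each family in \eqref{eq:rates} with $d=1$,
\[
\Ra\asymp\varepsilon_n(2k-2),\qquad \Rp\asymp\varepsilon_n(2k-1).
\]
\end{theorem}

\begin{proof}
The uniform case is Theorem~\ref{thm:unif}. Put $\Phi(u)=(1+u)^\beta$ for ordinary smooth noise and $\Phi(u)=e^{u^2}$ for Gaussian noise. Fix $q>0$ and $A\ge1$. For $B\ge2A$, with constants independent of $B$,
\begin{align}
\delta^{-q}\,\Phi(A\sigma/\delta)^2&\lesssim B^{-q}n &&\text{at }\delta=B\varepsilon_n(q),\label{eq:up}\\
\delta^{-q}\,\Phi(\sigma/(A\delta))^2&\gtrsim B^{q}n &&\text{at }\delta=\varepsilon_n(q)/B.\label{eq:low}
\end{align}
For ordinary smooth noise this holds because both left sides are of order $\max\{\delta^{-q},\sigma^{2\beta}\delta^{-q-2\beta}\}$.

For Gaussian noise put $N=n\sigma^q$ and $\ell=\log(e+N)$. In \eqref{eq:up} we have $\Phi^2\le(e+N)^{1/2}$ and $\delta^{-q}\le B^{-q}n\min\{1,\ell^{q/2}/N\}$, which suffices. In \eqref{eq:low}, if $\varepsilon_n(q)=n^{-1/q}$, use $\Phi\ge1$. Otherwise $\delta^{-q}\ge B^qn/N$ and $\Phi^2\ge e+N$.

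Now let $q=2\alpha$ for active learners and $q=2\alpha+1$ for passive learners. By \eqref{eq:cost}, \eqref{eq:kernel} and Lemma~\ref{lem:fourier}(i), there are tests of cost $\lesssim r^{-q}\Phi(M_0\sigma/r)^2$. Since $\Phi$ is increasing, Lemma~\ref{lem:search} and \eqref{eq:up} give the upper bounds.

For the lower bounds take $\psi$ from Lemma~\ref{lem:osc}, and fix $\omega>0$ such that $\hat\psi=0$ on $[-\omega,\omega]$. Lemma~\ref{lem:fourier}(ii), with $\Omega=\omega/\delta$, gives
\[
\sup|T\psi_\delta|^2\lesssim\frac{\delta^{2\alpha}}{\Phi(\omega\sigma/(8\delta))^2},\qquad
\|T\psi_\delta\|_2^2\lesssim\frac{\delta^{2\alpha+1}}{\Phi(\omega\sigma/(8\delta))^2}.
\]
Apply \eqref{eq:two} and \eqref{eq:low} with a large constant $B$.
\end{proof}

\subsection{Implications}
Fix $\sigma$. Under ordinary smooth noise, error $\delta$ takes of order $\delta^{-2\alpha-2\beta}$ active labels and $\delta^{-2\alpha-2\beta-1}$ passive labels. The saving is the same factor $1/\delta$ as with exact features. Under Gaussian noise both risks are of order $1/\sqrt{\log n}$.

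One might expect the decay of $|\hat\mu|$ to determine the saving in general. However, \eqref{eq:cost} charges an active learner for an $L^1$ norm, and this norm is sensitive to the phase of $\hat\mu$.

\begin{theorem}[\textbf{The active rate depends on the phase}]\label{thm:phase}
Let $k>1$ and $c<C$. There are noise densities $\mu_a$, $a\in[0,1)$, with the common Fourier modulus
\[
|\hat\mu_a(\xi)|=\varphi_0(\xi):=\tfrac12(1+\xi^2)^{-1}+\tfrac12e^{-|\xi|},
\]
under which
\[
\Ra\asymp n^{-1/(2k+2+a)},\qquad \Rp\asymp n^{-1/(2k+3)} .
\]
\end{theorem}

The saving in labels can thus be $\delta^{-\vartheta}$ for any $\vartheta\in(0,1]$, while the modulus stays fixed.

\begin{proof}
\emph{Construction.} Let $\mu_0$ be the equal mixture of the standard Laplace and Cauchy laws. Its transform is $\varphi_0$, and its density is at least $1/(2\pi(1+x^2))$. Let $\chi$ be a smooth even cutoff that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $a\in(0,1)$ and $M\ge1$ put
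\[
\theta(\xi)=\sgn(\xi)|\xi|^a\big(1-\chi(\xi/M)\big),
\]
and put $\theta=0$ for $a=0$. Uniformly in $M$, we have $|\theta'|\lesssim(1+|\xi|)^{a-1}$ and $|\theta''|\lesssim1$.

The function $F=\varphi_0(e^{i\theta}-1)$ is smooth and Hermitian, vanishes on $[-M,M]$, and satisfies $|F|+|F''|\lesssim\xi^{-2}$. Its inverse transform $f$ is therefore real, with $(1+x^2)|f(x)|\lesssim1/M$ and $\int f=F(0)=0$. For a large fixed $M$, $\mu_a=\mu_0+f$ is a probability density with transform $\varphi_0e^{i\theta}$.

\emph{Upper bounds.} Put $b=r/M_0$ and $\hat\lambda(\xi)=\hat K(b\xi)/\hat\mu_a(\xi)$. This function is Lipschitz and supported in $|\xi|\le1/b$. We have $\varphi_0\asymp(1+|\xi|)^{-2}$ and $|\varphi_0'|\lesssim(1+|\xi|)^{-3}$ almost everywhere. Hence $|\hat\lambda|\lesssim r^{-2}$ and $|\hat\lambda'|\lesssim r^{-1-a}$. By Plancherel's theorem,
\[
\|\lambda\|_2^2\lesssim r^{-5},\qquad\|w\lambda\|_2^2\lesssim r^{-3-2a}.
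\]
Cauchy--Schwarz on $\{|w|\le D\}$ and on its complement gives $\|\lambda\|_1^2\lesssim D\|\lambda\|_2^2+D^{-1}\|w\lambda\|_2^2$. With $D=r^{1-a}$ this is $\lesssim r^{-4-a}$. By \eqref{eq:cost} and \eqref{eq:kernel}, the active cost is $\lesssim r^{-2\alpha-4-a}$ and the passive cost is $\lesssim r^{-2\alpha-5}$. Apply Lemma~\ref{lem:search}.

\emph{Lower bounds.} With $\psi$ from Lemma~\ref{lem:osc},
\[
T\psi_\delta(w)=\frac{\delta^\alpha}{2\pi}\int\hat\psi(u)\,\varphi_0(u/\delta)\,e^{-i[\theta(u/\delta)+uw/\delta]}\,du .
\]
The amplitude $\hat\psi(u)\varphi_0(u/\delta)$ is supported in two fixed compact intervals away from $0$. Its supremum and total variation are $O(\delta^2)$. Plancherel's theorem gives $\|T\psi_\delta\|_2^2\lesssim\delta^{2\alpha+5}$.

Van der Corput's lemma \cite[Ch.~VIII, \S1.2]{stein} states that if a smooth real phase $P$ has $|P''|\ge S$ on an interval, then $|\int e^{iP}A|\lesssim S^{-1/2}(\sup|A|+\int|A'|)$ over that interval. For $a>0$ and small $\delta$, our phase has $|P''|=a(1-a)\delta^{-a}|u|^{a-2}\gtrsim\delta^{-a}$ on both intervals, for every $w$. Hence $\sup|T\psi_\delta|^2\lesssim\delta^{2\alpha+4+a}$. For $a=0$ this bound follows from the size of the amplitude alone. Now apply \eqref{eq:two}.
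\end{proof}

\section{Extension to Smooth Decision Boundaries}\label{sec:bdry}
We turn to the boundary fragments studied with exact features in \cite{castro}. Let $d\ge2$, write $x=(x',x_d)$, and let queries and noise take values in $\R^d$. Fix $\gamma\ge1$ and $L>0$. The boundary $t:\R^{d-1}\to[-1,1]$ has derivatives up to order $\lceil\gamma\rceil-1$ bounded by $L$. Those of the top order are H\"older with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. In particular $t$ is Lipschitz, say with constant $L'$.

The Borel function $g$ satisfies $g(x',\cdot)\in\cG(t(x'))$ for every $x'$. The loss is $\int_{[0,1]^{d-1}}|\hat t-t|$.

\begin{theorem}[\textbf{Smooth boundaries}]\label{thm:bdry}
Let $k>1$, $c<C$ and $q=2k-2+(d-1)/\gamma$. For each family in \eqref{eq:rates}, the active minimax risk is of order $\varepsilon_n(q)$. The minimax value of $\E\int_{[0,1]^{d-1}}|\hat t-t|^k$ is of order $\varepsilon_n(q)^k$.
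\end{theorem}

For $\hat t$ with values in $[-1,1]$, the second loss is comparable to the excess classification risk under uniform features on $[0,1]^{d-1}\times[-1,1]$.

\begin{proof}
By Jensen's inequality it suffices to bound the second loss from above and the first from below. We combine the interpolation and bump schemes of \cite{castro} with the tests and differences constructed here.

\emph{Upper bound.} Fix $\delta\le1/4$. Divide $[0,1]^{d-1}$ into cubes of side $\asymp\delta^{1/\gamma}$, and place in each a regular tensor grid with $\lceil\gamma\rceil$ points per axis. At each grid point $x'$, estimate $t(x')$ by Algorithm~\ref{alg}, with tests centered at $(x',s)$.

For ordinary smooth and Gaussian noise, Lemmas~\ref{lem:kernel} and~\ref{lem:fourier}(i) give tests of cost $\lesssim r^{-2\alpha}\Phi(M_0\sigma/r)^2$. For uniform noise take $\delta\ge(1+L')\sqrt d\,\sigma$. The query $(x',s)$ then has a mean label of the correct sign and of size at least $cr^\alpha$, so the cost is $\lesssim r^{-2\alpha}$.

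Let $\hat t$ be the tensor Lagrange interpolant of the estimates on each cube. The interpolation weights are bounded, and interpolation reproduces the Taylor polynomial of $t$, whose remainder on the cube is $O(\delta)$. Lemma~\ref{lem:search} therefore gives $\E|\hat t(x')-t(x')|^k\lesssim\delta^k$ at every $x'$. The total cost is $\lesssim\delta^{-q}\Phi(M_0\sigma/\delta)^2$, or $\lesssim\delta^{-q}$ for uniform noise. By \eqref{eq:up}, it is at most $n$ when $\delta$ is a large multiple of $\varepsilon_n(q)$. If this $\delta$ exceeds $1/4$, output $\hat t=0$.

\emph{Lower bound.} Fix a nonzero smooth function $\phi:\R^{d-1}\to[0,1]$ with compact support in $(0,1)^{d-1}$. For small $\delta$ let $m=\lfloor c_1\delta^{-1/\gamma}\rfloor$, and put
\[
\delta_j(x')=\delta\phi(mx'-j),\qquad t_\epsilon=\sum_j\epsilon_j\delta_j,
\qquad j\in\{0,\dots,m-1\}^{d-1},\ \epsilon_j\in\{-1,1\}.
\]
For a small constant $c_1$, every $t_\epsilon$ lies in the class.

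Where $\delta_j(x')>0$, Lemma~\ref{lem:osc} provides two functions with thresholds $\mp\delta_j(x')$ and difference $\psi_{\delta_j(x')}$. Let $g_\epsilon(x',\cdot)$ be the one with threshold $\epsilon_j\delta_j(x')$. For all other $x'$ let $g_\epsilon(x',\cdot)=c\tau$. Formula \eqref{eq:split} shows that $g_\epsilon$ is Borel.

Flipping $\epsilon_j$ changes $g_\epsilon$ by $\pm h_j$, where $h_j(x)=\psi_{\delta_j(x')}(x_d)$ and $\psi_0:=0$. The $h_j$ have disjoint supports and are bounded by $\delta^\alpha\|\psi\|_\infty$. The Fourier transforms of their vertical sections vanish on $[-\omega/\delta,\omega/\delta]$. Lemma~\ref{lem:fourier}(ii) thus gives, for every query $w$,
\[
\sum_j|Th_j(w)|\lesssim\frac{\delta^\alpha}{\Phi(\omega\sigma/(8\delta))}.
\]
For uniform noise the same holds with $\Phi\equiv1$, since $\mu$ is a probability measure.

Let $P_\epsilon$ be the law of the transcript, and let $\epsilon^j$ be $\epsilon$ with coordinate $j$ flipped. By \eqref{eq:kl},
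\[
\frac1{m^{d-1}}\sum_j\mathrm{KL}(P_\epsilon\|P_{\epsilon^j})\lesssim\frac{n\delta^q}{\Phi(\omega\sigma/(8\delta))^2}.
\]
By \eqref{eq:low}, the left side is at most $1/2$ when $\delta$ is a small multiple of $\varepsilon_n(q)$. For uniform noise we take a small multiple of $n^{-1/q}$. Pinsker's and Jensen's inequalities then bound the average of $\mathrm{TV}(P_\epsilon,P_{\epsilon^j})$ by $1/2$. Pairing $\epsilon$ with $\epsilon^j$ on cube $j$, as in Assouad's lemma \cite{tsy}, shows that the risk averaged over $\epsilon$ is at least
\[
\sum_j\E_\epsilon\big[1-\mathrm{TV}(P_\epsilon,P_{\epsilon^j})\big]\int\delta_j\ \ge\ \frac\delta2\int\phi .
\]

It remains to prove the floor for uniform noise. Use the indistinguishable pair from Theorem~\ref{thm:unif}(a) as functions of $x_d$ alone. Their boundaries are the constants $\pm\sigma/M$, which lie in the class for large $M$.
\end{proof}

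\section{Conclusion}
We found the minimax rates for threshold learning under uniform feature noise without antisymmetry, which answers the question of \cite{rpsw}. We also characterized the active rate for arbitrary noise, and obtained explicit rates for standard noise families and smooth boundaries. The zeros of the characteristic function decide whether the error can vanish, and its phase affects how much adaptivity saves. The characterization for arbitrary laws does not cover $k=1$ or $C\le3^{|k-2|}c$. These cases, and adaptation to an unknown noise law, remain open.

\appendix[Lemmas and Proofs]

\begin{lemma}\label{lem:search}
Suppose that $t\in[s-4r_0,s+4r_0]\subset[-1,1]$ and that tests exist at all scales $r\in[\delta,r_0]$. Then Algorithm~\ref{alg} satisfies $\E|\hat t-t|^k\lesssim\delta^k$. If the cost at scale $r$ is at most $N_0(\delta/r)^p$ for some $p>0$, the total cost is at most a constant times $N_0$, where the constant depends on $k$ and $p$.
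\end{lemma}
\begin{proof}
The case $r_0<\delta$ is immediate. Otherwise, epoch $j$ deletes one outer quarter of the current interval. It can discard $t$ only if $g$ is left or right and the majority is wrong. By Hoeffding's inequality, this has conditional probability at most $e^{-m_j/8}\le e^{-k(J-j+1)}$. If $t$ is first discarded in epoch $j$, the error is at most $8r_j\le8(4/3)^{J-j+1}\delta$. If it is never discarded, the error is at most $4\delta$. Hence
\[
\E|\hat t-t|^k\le(4\delta)^k+(8\delta)^k\sum_{i\ge1}\Big(\frac4{3e}\Big)^{ki}\lesssim\delta^k .
\]
Since $\delta/r_j\le(3/4)^{J-j}$, the total cost is at most $N_0\sum_{i\ge0}(8k(i+1)+2)(3/4)^{pi}$.
\end{proof}

\begin{lemma}\label{lem:two}
The implications \eqref{eq:two} hold for every $\delta$-difference $h$ with $\delta\le1/2$.
\end{lemma}
\begin{proof}
For $\pm1$-valued variables with means $u,v\in[-C,C]$, the Kullback--Leibler divergence is at most the $\chi^2$ divergence, which equals $(u-v)^2/(1-v^2)$. Let $P_0,P_1$ be the laws of the transcript, including the learner's random seed, under $g_0,g_1$. The chain rule gives
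\begin{equation}\label{eq:kl}
\mathrm{KL}(P_0\|P_1)\le\frac1{1-C^2}\,\E_0\sum_{i=1}^n\big(T(g_0-g_1)(W_i)\big)^2 .
\end{equation}
In the active case this is at most $1/2$, so $\mathrm{TV}(P_0,P_1)\le1/2$ by Pinsker's inequality. Since $|\hat t+\delta|+|\hat t-\delta|\ge2\delta$, the two risks sum to at least $2\delta(1-\mathrm{TV})\ge\delta$.

In the passive case, shift both functions by $u\in[-1/2,1/2]$. The law of the queries does not depend on $u$, and
\[
\int_{-1/2}^{1/2}\E\sum_iTh(W_i-u)^2\,du\le n\|Th\|_2^2\le\kappa .
\]
Some shift therefore has divergence at most $1/2$, and the same argument applies.
\end{proof}

\begin{lemma}\label{lem:osc}
Let $\alpha>0$ and $c<C$. There are $\eta>0$, $\delta_0\in(0,1/2]$, and a real Schwartz function $\psi$ with $\hat\psi\in C_c^\infty(\R\setminus\{0\})$, with the following property. For $\delta\le\delta_0$ and $\psi_\delta(x)=\delta^\alpha\psi(x/\delta)$, every Borel $h$ with $|h-\psi_\delta|\le\eta\rho_\delta$ is a $\delta$-difference.
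\end{lemma}
\begin{proof}
Put $\bar c=(c+C)/2$, $\eta=(C-c)/6$, and
\[
D(x)=\bar c\,\big(\tau(x+\delta)-\tau(x-\delta)\big),\qquad S(x)=\rho(x+\delta)+\rho(x-\delta).
\]
Note that $S\ge\rho_\delta\ge\delta^\alpha$. Any Borel $h$ with $|h-D|\le3\eta S$ is a $\delta$-difference. Indeed, with $e=(h-D)/S$, take
\begin{equation}\label{eq:split}
g_0(x)=\bar c\,\tau(x+\delta)+e(x)\rho(x+\delta),\qquad
g_1(x)=\bar c\,\tau(x-\delta)-e(x)\rho(x-\delta).
\end{equation}

For $Q>1$ and $|x|\ge Q\delta$,
\[
|D(x)|=\bar c\,\big(\rho(|x|+\delta)-\rho(|x|-\delta)\big)\le\bar c\Big(1-\Big(\frac{Q-1}{Q+1}\Big)^\alpha\Big)S(x).
\]
Fix $Q$ so that the right side is at most $\eta S(x)$. Let $\zeta:\R\to[0,1]$ be continuous, equal to $1$ on $[-Q,Q]$, and zero outside $[-2Q,2Q]$. For $\delta\le\delta_0:=1/(2Q+1)$, the truncation in $\rho$ is inactive on the support of $\zeta(\cdot/\delta)$. So $\zeta(x/\delta)D(x)=\delta^\alpha f(x/\delta)$ for a continuous, compactly supported $f$ that does not depend on $\delta$.

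Let $V$ be a real Schwartz function with $\hat V\in C_c^\infty$ and $\hat V=1$ near $0$, and put $V_b=b^{-1}V(\cdot/b)$. As $b\to0$, we have $f*V_b\to f$ uniformly and $\|f*V_{1/b}\|_\infty\le b\|f\|_1\|V\|_\infty\to0$. For a small fixed $b$, the function $\psi=f*V_b-f*V_{1/b}$ thus satisfies $\|\psi-f\|_\infty\le\eta$ and $\hat\psi\in C_c^\infty(\R\setminus\{0\})$. Finally,
\[
|h-D|\le\eta\rho_\delta+\eta\delta^\alpha+\eta S\le3\eta S. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\alpha>0$ and $C>3^{|\alpha-1|}c$. There are $c_*,\eta>0$ and $\delta_0\in(0,1/2]$ such that, for $\delta\le\delta_0$, every Borel $h$ with $|h-c_*\delta^\alpha|\le\eta\rho_\delta$ is a $\delta$-difference.
\end{lemma}
\begin{proof}
Choose $c<c'<C'<C$ with $C'\ge3^{|\alpha-1|}c'$. Put $c_*=2C'$ if $\alpha\ge1$ and $c_*=2c'$ if $\alpha<1$. Let $S$ be as in the previous proof. We first show that the constant $c_*\delta^\alpha$ is a $\delta$-difference for the narrower class with constants $c',C'$. By symmetry in $x$, this amounts to
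\begin{align}
c'S(x)&\le c_*\delta^\alpha\le C'S(x) &&(|x|\le\delta),\label{eq:in}\\
c'\rho(u+2\delta)-C'\rho(u)&\le c_*\delta^\alpha\le C'\rho(u+2\delta)-c'\rho(u) &&(u\ge0).\label{eq:out}
\end{align}

On $[-\delta,\delta]$, $S$ lies between $2\delta^\alpha$ and $2^\alpha\delta^\alpha$. So \eqref{eq:in} follows from $C'\ge2^{|\alpha-1|}c'$.

For $u+2\delta\le1$, apply the power mean inequality and super- or subadditivity to the three numbers $u,\delta,\delta$. They show that
\[
\frac{(u+2\delta)^\alpha}{u^\alpha+2\delta^\alpha}\quad\text{lies between }1\text{ and }3^{\alpha-1}.
\]
For either range of $\alpha$ it follows that
\[
c'(u+2\delta)^\alpha\le\tfrac{c_*}2\,(u^\alpha+2\delta^\alpha)\le C'(u+2\delta)^\alpha .
\]
Since $c'\le c_*/2\le C'$, this gives \eqref{eq:out}.

For $u+2\delta>1$, the left side of \eqref{eq:out} is at most $c'-C'(1-2\delta)^\alpha$ and the right side is at least $C'-c'$. Thus \eqref{eq:out} holds when $\delta$ is small.

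Finally put $\eta=\min\{c'-c,C-C'\}$. Passing from the constants $c',C'$ to $c,C$ extends the interval of allowed differences at $x$ by at least $\eta S(x)\ge\eta\rho_\delta(x)$ on each side.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\alpha>0$. For every $h\in\cH_r(A)$ there is a continuous $\tilde h$ that satisfies \eqref{eq:flatten} for all $M\ge1$.
\end{lemma}
\begin{proof}
Let $\bar h(x)=\frac1{2r}\int_{x-r}^{x+r}h$ and $\tilde h=\bar h/\bar h(0)$. We have $\bar h(0)\ge1$. By Fubini's theorem, $T\bar h(w)$ is the average of $Th$ over $[w-r,w+r]$ for every $w$. This proves the first inequality.

For $|x|>r$, \eqref{eq:shift} gives
\[
|\tilde h(x)-1|\le(2^\alpha A+1)r^{-\alpha}\rho(x)=(2^\alpha A+1)M^{-\alpha}\delta^{-\alpha}\rho_\delta(x).
\]
For $|x|\le r$, use $|h|\le2^\alpha A$ a.e.\ on $[-2r,2r]$ to get $|\tilde h(x)-1|\le2^\alpha A|x|/r$. With $y=|x|/\delta\in[0,M]$,
\[
|x|/r=y/M\le M^{-\min\{\alpha,1\}}\max\{1,y^\alpha\}=M^{-\min\{\alpha,1\}}\delta^{-\alpha}\rho_\delta(x). \qedhere
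\]
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $d\ge1$ and $x_0=(x_0',s)$, and define left and right by the position of $t(x_0')$. There is a constant $M_0\ge1$ such that, for $r\le1/4$, the integral $\int K_{r/M_0}(x)g(x_0+x)\,dx$ is at least $cr^\alpha/2$ for left $g$ and at most $-cr^\alpha/2$ for right $g$.
\end{lemma}
\begin{proof}
Put $\ell=1+L'$, with $L'=0$ if $d=1$, and let $g$ be left. Then $g(x_0+x)\ge cr^\alpha$ for $|x|\le r/\ell$, and $|g(x_0+x)|\le C(4r+\ell|x|)^\alpha$ for all $x$. Since $K\ge0$, the integral is at least
\[
r^\alpha\Big(c\int_{|u|\le M_0/\ell}K(u)\,du-C\int_{|u|>M_0/\ell}K(u)(4+\ell|u|)^\alpha\,du\Big).
\]
The bracket tends to $c$ as $M_0\to\infty$. Right functions are symmetric.
\end{proof}

\begin{lemma}\label{lem:fourier}
Let the noise on $\R^d$ be ordinary smooth or Gaussian, and let $\Phi$ be as in the proof of Theorem~\ref{thm:explicit}.
\begin{enumerate}
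\item[(i)] For $b\in(0,1]$ there is a real $\lambda$ with $\lambda*\mu=K_b$ and $\|\lambda\|_1\lesssim\Phi(\sigma/b)$. If $d=1$, it also satisfies $\int\lambda(w)^2(1+w^2)\,dw\lesssim b^{-1}\Phi(\sigma/b)^2$.
\item[(ii)] For $\Omega>0$ there is a signed measure $\nu$ of total variation $\lesssim1/\Phi(\sigma\Omega/8)$ with the following property. Let $h$ be bounded and Borel, and suppose that each section $h(x',\cdot)$ is a Schwartz function whose Fourier transform vanishes on $[-\Omega,\Omega]$. Then $Th(w)=\int h(w+z)\,\nu(dz)$ for every $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\|F\|_W$ be the total variation of the measure with Fourier transform $F$. This norm is submultiplicative and invariant under dilation. By Cauchy--Schwarz and Plancherel's theorem,
\begin{equation}\label{eq:sob}
\|F\|_W\lesssim\sum_{|j|\le d}\|\partial^jF\|_2 .
\end{equation}
Let $\chi$ be smooth and radial, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Define
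\[
\hat\lambda(\xi)=\hat K(b\xi)/\varphi(\sigma\xi),\qquad \hat P(\xi)=\chi(4\xi/\Omega),\qquad \nu=\mu-\mu*P .
\]
The function $\lambda$ is real because $\hat\lambda$ is Hermitian. Each vertical section of $P$ has spectrum in $[-\Omega/2,\Omega/2]$. Parseval's identity on sections gives $\int P(x)h(w+x)\,dx=0$ for all $w$. This proves the identity in (ii). It remains to bound the norms.

\emph{Ordinary smooth noise.} Put $\chi_0=\chi$ and $\chi_j(\xi)=\chi(2^{-j}\xi)-\chi(2^{1-j}\xi)$ for $j\ge1$. The quotient rule gives $|\partial^i(1/\varphi)|\lesssim(1+|\xi|)^{\beta-|i|}$ for $|i|\le d$. So $(\chi_j\varphi^{\pm1})(2^j\cdot)$ is supported in $|\xi|\le2$, and its derivatives up to order $d$ are $O(2^{\mp j\beta})$. By \eqref{eq:sob},
\[
\|\chi_j\varphi^{\pm1}\|_W\lesssim2^{\mp j\beta}.
\]
Only $j=0$ and the indices with $2^{j-1}\le\sigma/b$ contribute to $\hat\lambda(\xi/\sigma)$. Only the indices with $2^{j+1}>\sigma\Omega/4$ contribute to $\hat\nu(\xi/\sigma)$. Since $\|\hat K\|_W=1$ and $\|1-\chi\|_W\lesssim1$, summing the two geometric series gives $\|\lambda\|_1\lesssim(1+\sigma/b)^\beta$ and $\|\hat\nu\|_W\lesssim(1+\sigma\Omega)^{-\beta}$.

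\emph{Gaussian noise.} With $u=\sigma/b$, the function $\hat K(\xi)e^{u^2|\xi|^2/2}$ is supported in the unit ball, and its derivatives up to order $d$ are $O(e^{u^2})$. So $\|\lambda\|_1\lesssim\Phi(u)$. Now let $u=\sigma\Omega/4$. If $u\le1$, use $\|\hat\nu\|_W\lesssim1$. If $u>1$, the derivatives of $(1-\chi(\xi))e^{-u^2|\xi|^2/2}$ up to order $d$ have $L^2$ norm $O(e^{-u^2/4})$. Hence $\|\hat\nu\|_W\lesssim1/\Phi(u/2)$.

\emph{The weighted bound.} Let $d=1$. In both families $\hat\lambda$ is supported in $[-1/b,1/b]$. Since $\sigma,b\le1$, it satisfies $|\hat\lambda|+|\hat\lambda'|\lesssim\Phi(\sigma/b)$. Plancherel's theorem completes the proof.
\end{proof}

\end{document}
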